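\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\val}{val}

\title{Stochastic Games with Minimally Bounded Action Costs:\\ Patient Players and Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every intervention carries a fixed cost, competing players must choose the timing of their actions. Mguni (2024) showed that the resulting zero-sum stochastic game has a value and a Markov saddle point for each fixed discount factor below one, and treated intervention budgets by adding them to the state. This paper removes the dependence on the discount factor and on the size of the budgets. We attach to every finite game a \emph{finite} set of critical ratios. If the ratio of the players' action prices is not critical, the undiscounted game has a value and stationary $\varepsilon$-saddle points, with no ergodicity or termination assumption. If the budgets are large and their ratio stays away from the critical ones, a Bellman equation whose size depends neither on the discount factor nor on the budgets gives the value to within $\varepsilon$, together with an $\varepsilon$-saddle point that never overspends. Consequently, off the critical ratios, the value converges under every power-law growth of the horizon and the budgets, and it can be learned from a number of samples independent of both. Without discounting, the large-budget value equals the value under vanishing action costs. Examples show that the critical ratios must be excluded.
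\end{abstract}

\section{Introduction}

Firms and investors seldom adjust their positions for free. A trade incurs a fee, a price change incurs a menu cost, and a campaign draws on a limited budget. These charges do not shrink with the size of the adjustment, so it often pays to wait. In a competitive market, the right moment to stop waiting depends on what a rival can still afford to do.

Mguni \cite{Mguni} models this as a discrete-time zero-sum stochastic game of two-sided impulse control. The main theorem of that paper states that the game has a unique value, attained by Markov strategies. The value is the limit of Bellman iterations and can be learned. Budgets of $y$ and $z$ interventions are handled by a Bellman equation on $|\cS|(y+1)(z+1)$ states \cite[Theorems 1--3 and 7]{Mguni}.

These results rest on a contraction whose modulus is the discount factor $\gamma<1$. When decisions can be revised frequently, $\gamma$ is close to one and a budget covers many interventions. The contraction then degenerates and the augmented state space grows without bound. The general theory of patient players \cite{BK,MN} does not fill the gap. It concerns one fixed finite game, and its strategies cannot in general be taken Markov \cite{BF,HIN}.

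\textbf{Example: Advertising against an Entrant.} In each period an entrant (Player 2) withdraws for free, pays one unit to stay, or pays one unit to launch its product. At the same time an incumbent (Player 1) may pay one unit to advertise. The incumbent wins the market, worth $1$, if the entrant withdraws or launches during an advertisement. Otherwise it gets $0$. With integer budgets $y<z$ this is a version of Dresher's inspection game \cite{Dresher}. Its undiscounted value is $y/z$, as one sees by letting both players choose their dates uniformly from the first $z$ periods.

Now remove the budgets, and charge the two players $\mu$ and $\mu\theta$ per unit, with $\theta<1$ and $\mu$ small. The incumbent can advertise with probability just below $\theta$, and the entrant can launch with probability $\mu$. These stationary strategies show that the undiscounted value is $\theta$. Thus budgets in the ratio $\theta$ have the same effect as prices in the inverse ratio.

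We show that these features are general. Every finite game has a finite set $\Theta$ of \emph{critical ratios}, away from which the following hold.

\noindent\textbf{i)} The game with action costs has a value without discounting. One pair of stationary strategies is an $\varepsilon$-saddle point for all $\gamma$ near one (Theorem~\ref{thm:value}).

\noindent\textbf{ii)} The value and a saddle point of the game with large budgets are given, to within $\varepsilon$, by Bellman equations whose size is independent of $\gamma$, $y$ and $z$. The budgets are respected surely (Theorem~\ref{thm:uniform}).

\noindent\textbf{iii)} The value converges as the horizon and the budgets grow together, at any polynomial or exp-log rates (Theorem~\ref{thm:limit}). This extends the Bewley--Kohlberg theorem to a family of games with unboundedly many states.

\noindent\textbf{iv)} Without discounting, the large-budget limit equals the value of the unbudgeted game with vanishing action costs, a problem on the original state space (Theorem~\ref{thm:duality}).

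\noindent\textbf{v)} One batch of samples yields approximate saddle points for all discount factors and all large budgets at once (Theorem~\ref{thm:learning}).

Section~\ref{sec:subcases} shows that i)--iv) can fail at a critical ratio. In ii)--iv) any prescribed finite set of ratios can be exceptional, so finiteness of $\Theta$ is the most that can be said.

\section{Formulation}

\textbf{Stochastic Games with Action Costs.} The state space $\cS$ and the action sets $\cA,\cB$ are finite. Each player may also stay \emph{idle}, which we denote by $0$, and we put $\cA_0=\cA\cup\{0\}$ and $\cB_0=\cB\cup\{0\}$. At stage $t=0,1,\dots$ the players simultaneously choose $a_t\in\cA_0$ and $b_t\in\cB_0$. Player 1 receives the reward $R(s_t,a_t,b_t)$, Player $i$ incurs the cost $c_i(s_t,a_t,b_t)$, and the next state is drawn from $P(\cdot|s_t,a_t,b_t)$. Strategies may be randomised and may depend on all past states and actions. Player 1 maximises and Player 2 minimises. We assume:

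\textbf{A.1.} $|R|\le1$ and $0\le c_1,c_2\le1$. This is a choice of units.

\textbf{A.2.} Idling is free: $c_1(s,0,b)=c_2(s,a,0)=0$.

\textbf{A.3.} Costs are minimally bounded: $c_1+c_2\ge\kappa>0$ whenever $(a,b)\ne(0,0)$.

Throughout, $\lambda=1-\gamma$, the norm $\|\cdot\|$ is the maximum norm, $\val$ is the value of a matrix game indexed by $(a,b)$, and $Pf(s,a,b)=\sum_{s'}P(s'|s,a,b)f(s')$. Functions of actions are extended linearly to mixed actions.

\textbf{The Priced Game.} For $\mu,\theta>0$, the game $\cG(\mu,\theta)$ has payoff
\begin{equation}\label{eq:payoff}
J_\gamma^{\sigma^1,\sigma^2}(s)=\E\Big[\sum_{t\ge0}\gamma^t\big(\lambda R-\mu c_1+\mu\theta c_2\big)(s_t,a_t,b_t)\,\Big|\,s_0=s\Big].
\end{equation}
For $\gamma<1$, its value $u_\gamma(\cdot;\mu,\theta)$ is the fixed point of the Bellman operator
\[
T_\gamma f(s)=\val\big[\lambda R-\mu c_1+\mu\theta c_2+\gamma Pf\big](s).
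\]
Either player can idle forever, so $|u_\gamma|\le1$.

At fixed $\gamma$ this is the finite game of \cite{Mguni} in different units. As in the intervention operators there, each player's cost is a gain to the other. The factor $\lambda$ keeps rewards a flow and costs a lump sum as $\gamma\to1$. If costs were scaled by $\lambda$ as well, they could be absorbed into $R$ and would impose no structure. Section~\ref{sec:subcases} explains how the precedence rule of \cite{Mguni} fits the model.

\textbf{The Budgeted Game.} The players start with budgets $y,z\ge0$, from which $c_1$ and $c_2$ are deducted. Player 1 may choose $a$ only if $\max_bc_1(s,a,b)$ is at most its remaining budget, and likewise for Player 2. The payoff is $\E\sum_t\lambda\gamma^tR(s_t,a_t,b_t)$, where $R$ may include per-action fees. The value satisfies
\begin{equation}\label{eq:budget}
v_\gamma(s,y,z)=\val\Big[\lambda R+\gamma\sum_{s'}P(s'|s,a,b)\,v_\gamma(s',y-c_1,z-c_2)\Big],
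\end{equation}
with the matrix restricted to affordable actions. Unit costs give the caps on the number of interventions considered in \cite{Mguni}. From given budgets, only finitely many budget pairs can be reached.

\begin{definition}
A strategy of Player 1 \emph{guarantees} $f:\cS\to\mathbb R$ if, from every initial state $s$, the payoff is at least $f(s)$ against every opposing strategy. For Player 2, replace ``at least'' by ``at most''. We call $f$ the \emph{undiscounted value} if for every $\varepsilon>0$ there are $\gamma_0<1$ and two strategies, independent of $\gamma$, that guarantee $f-\varepsilon$ and $f+\varepsilon$ respectively for all $\gamma\in[\gamma_0,1)$.
\end{definition}

An undiscounted value is the limit of the discounted values, so it is unique. We write $u_1=\lim_{\gamma\to1}u_\gamma$ and $v_1=\lim_{\gamma\to1}v_\gamma$. Both limits exist by F.2 below. For fixed budgets, $v_1$ is the undiscounted value of the budgeted game by \cite{MN}.

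\section{Existence of a Value and Saddle Points without Discounting}

We first construct the critical ratios and then state the existence theorem. The longer proofs are in the Appendix.

\noindent\textbf{Tools.} We use three standard facts.

\textbf{F.1} \cite{Shapley}. In a finite discounted game the Bellman operator is a monotone $\gamma$-contraction whose fixed point is the value. Optimal mixed actions in the corresponding matrix games form a stationary saddle point. Every stationary strategy has a stationary best reply.

\textbf{F.2} \cite{BCR}. A function defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. This covers the fixed points of our Bellman equations on a fixed finite state space, as functions of the parameters, and their limits. The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial. A bounded semialgebraic function $f$ of $\mu>0$ is monotone near $0$, and there it satisfies $|f'(\mu)|\le C\mu^{\alpha-1}$ for some $C$ and $\alpha\in(0,1)$.

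\textbf{F.3} \cite{Wilkie}. A function of $t$ defined by a first-order formula over the real field with exponentiation is monotone for large $t$.

We also need the priced game with stopping options. For a pair of obstacles $\ell=(\ell^-,\ell^+)\in[-1,1]^{\cS}\times[-1,1]^{\cS}$ and $\lambda\in(0,1]$, let $\hat u(\lambda,\mu,\theta,\ell)\in[-1,1]^{\cS}$ be the unique solution of
\begin{equation}\label{eq:obstacle}
\hat u=\min\big\{\ell^+,\max\{\ell^-,T_\gamma\hat u\}\big\}.
\end{equation}
For $\ell^-\equiv-1$ and $\ell^+\equiv1$ the solution is $u_\gamma$.

\begin{proposition}\label{prop:critical}
There is a finite set $\Theta\subset(0,\infty)$, depending only on $(P,R,c_1,c_2)$, with the following property. Call $\theta>0$ \emph{$\rho$-regular} if $|\ln(\theta/\theta_0)|\ge\rho$ for all $\theta_0\in\Theta$. For every $\rho>0$ and every $\ell$,
\[
M_{\rho,\ell}(\tau):=\sup\big\|\hat u(\lambda,\mu,e^{\tau}\theta,\ell)-\hat u(\lambda,\mu,e^{-\tau}\theta,\ell)\big\|\longrightarrow0\qquad(\tau\downarrow0),
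\]
where the supremum is over all $\lambda\in(0,1]$, all $\mu>0$ and all $\rho$-regular $\theta$.
\end{proposition}

We fix this set $\Theta$ for the rest of the paper. The contraction alone bounds the difference above by a quantity of order $\tau\mu\theta/\lambda$. The proposition replaces that bound by one that does not involve $\lambda$ or $\mu$.

\begin{theorem}\label{thm:value}
Let $\mu>0$ and $\theta\notin\Theta$. Then $\cG(\mu,\theta)$ has the undiscounted value $u_1(\cdot;\mu,\theta)$. Moreover, for every $\varepsilon>0$ there are $\gamma_0<1$ and \emph{stationary} strategies of the two players that guarantee $u_1-\varepsilon$ and $u_1+\varepsilon$ respectively, for all $\gamma\in[\gamma_0,1)$.
\end{theorem}

In the proof the minimal cost takes over the role of discounting. Each player plans for slightly unfavourable prices. By A.3, every intervention then earns that player a surplus bounded away from zero, and only the stretches of play in which both players idle need further care.

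The value is still a limit of Bellman operations. This follows from a known argument \cite{Neyman}, which we include for completeness.

\begin{proposition}
Let $\gamma_k=k/(k+1)$ and $f_{k+1}=T_{\gamma_k}f_k$, with $f_0$ arbitrary. Then $f_k\to u_1$.
\end{proposition}

\begin{proof}
Put $\Delta_k=\|f_k-u_{\gamma_k}\|$ and $\beta_k=\|u_{\gamma_{k+1}}-u_{\gamma_k}\|$. The contraction property gives $(k+1)\Delta_{k+1}\le k\Delta_k+(k+1)\beta_k$. By F.2, $\sum_k\beta_k<\infty$, so Kronecker's lemma gives $\Delta_k\to0$.
\end{proof}

\section{Large Intervention Budgets}

We replace each budget by $N$ tokens that are lost at random. For $y,z\ge N$, the \emph{token game} with nominal budgets $(y,z)$ has states $(s,i,j)\in\cS\times\{0,\dots,N\}^2$. A player with at least one token may use any action, and a player with none must idle. The Bellman equation is
\begin{equation}\label{eq:token}
w(s,i,j)=\val\big[\lambda R+\gamma\,\E\,w(s',i-I_1,j-I_2)\big].
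\end{equation}
Here, given $(s,a,b)$, the variables $s'\sim P(\cdot|s,a,b)$, $I_1\sim\mathrm{Bernoulli}(Nc_1/y)$ and $I_2\sim\mathrm{Bernoulli}(Nc_2/z)$ are independent. We write $w^N_\gamma(s,y,z)=w(s,N,N)$, and $w^N_1$ for its limit as $\gamma\to1$.

A stationary strategy of the token game \emph{induces} a strategy of the budgeted game. The player simulates both token counts privately and plays as prescribed. It idles forever once its own remaining budget is below $1$ or the opponent's simulated count is zero. An induced strategy never overspends.

Let $N\ge3$, $\delta=N^{-1/3}$ and $y,z\ge3N$. Let $\sigma^1_N$ be induced by an optimal stationary strategy of Player 1 for the nominal budgets $(e^{-\delta}y,e^{\delta}z)$. Let $\sigma^2_N$ be induced by one of Player 2 for the nominal budgets $(e^{\delta}y,e^{-\delta}z)$.

\begin{theorem}\label{thm:uniform}
For every $\rho>0$ there is a sequence $\varepsilon_N\to0$, depending only on $\rho$ and $(P,R,c_1,c_2)$, with the following property. For all $\gamma\in[0,1]$, all $s\in\cS$ and all $y,z\ge3N$ such that $y/z$ is $\rho$-regular,
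\[
\big|v_\gamma(s,y,z)-w^N_\gamma(s,y,z)\big|\le\varepsilon_N .
\]
For $\gamma<1$, the strategies $\sigma_N^1$ and $\sigma_N^2$ guarantee $v_\gamma(\cdot,y,z)-\varepsilon_N$ and $v_\gamma(\cdot,y,z)+\varepsilon_N$ respectively, in the game with budgets exactly $(y,z)$.
\end{theorem}

Thus $|\cS|(N+1)^2$ states suffice, however large the budgets and however patient the players. The proof has two parts. The first is explicit and holds at every ratio, but it perturbs the budgets.

\begin{proposition}\label{prop:token}
Let $\gamma<1$, $\delta\in(0,1]$, $N\ge2/\delta$ and $y,z\ge N$, and put $\epsilon=4e^{-\delta^2N/16}$. Suppose a stationary strategy of Player 1 guarantees $f$ from the states $(s,N,N)$ of the token game with nominal budgets $(y,z)$. Then the induced strategy guarantees $f-\epsilon$ under the true budgets $(e^{\delta}y,e^{-\delta}z)$. The symmetric statement holds for Player 2. In particular,
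\begin{equation}\label{eq:sandwich}
v_\gamma(s,e^{-\delta}y,e^{\delta}z)-\epsilon\le w_\gamma^N(s,y,z)\le v_\gamma(s,e^{\delta}y,e^{-\delta}z)+\epsilon .
\end{equation}
\end{proposition}

A small change in the budgets can decide a contest of attrition, so the two ends of \eqref{eq:sandwich} may be far apart. The second part, which is the main difficulty, shows that this happens only near the critical ratios of the \emph{priced} game.

\begin{proposition}\label{prop:regular}
Let $\Omega_\rho(\delta,n)$ be the supremum of $v_\gamma(s,e^{\delta}y,e^{-\delta}z)-v_\gamma(s,e^{-\delta}y,e^{\delta}z)$ over $\gamma\in[0,1]$, $s\in\cS$ and $y,z\ge n$ such that $y/z$ is $\rho$-regular. Then $\Omega_\rho(\delta,n)\to0$ as $(\delta,n)\to(0,\infty)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $\delta=N^{-1/3}$ and $\varepsilon_N=\Omega_\rho(2\delta,3N)+2\epsilon$, where $\epsilon=4e^{-N^{1/3}/16}$. Then $\varepsilon_N\to0$. The value is nondecreasing in $y$ and nonincreasing in $z$ (Lemma~\ref{lem:basic}), so \eqref{eq:sandwich} gives the first claim for $\gamma<1$. The case $\gamma=1$ follows by taking limits. By Proposition~\ref{prop:token}, $\sigma_N^1$ guarantees
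\[
w^N_\gamma(s,e^{-\delta}y,e^{\delta}z)-\epsilon\ \ge\ v_\gamma(s,e^{-2\delta}y,e^{2\delta}z)-2\epsilon\ \ge\ v_\gamma(s,y,z)-\varepsilon_N .
\]
The argument for $\sigma^2_N$ is symmetric.
\end{proof}

The size of the token game does not grow with the budgets. This lets us pass to the limit in the horizon and the budgets together.

\begin{theorem}\label{thm:limit}
Let $\gamma(t)\in[0,1]$ and $y(t),z(t)\to\infty$ be built from $t$ and real constants by arithmetic operations, $\exp$ and $\ln$. If $\lim_{t\to\infty}y(t)/z(t)\in[0,\infty]$ is not in $\Theta$, then $v_{\gamma(t)}(s,y(t),z(t))$ converges for every $s$. The limit is unchanged if the budgets are replaced by asymptotically equivalent ones, such as their integer parts. In particular,
\[
\lim_{\gamma\to1}v_\gamma\big(s,\,p(1-\gamma)^{-\alpha_1},\,q(1-\gamma)^{-\alpha_2}\big)
\]
exists for all $p,q,\alpha_1,\alpha_2>0$, except possibly when $\alpha_1=\alpha_2$ and $p/q\in\Theta$.
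\end{theorem}

\begin{proof}
For some $\rho>0$ the ratio $y(t)/z(t)$ is eventually $\rho$-regular. For fixed $N$, the function $w_\gamma^N(s,y,z)$ is bounded and semialgebraic in $(\gamma,y,z)$, so it converges along the path by F.3. By Theorem~\ref{thm:uniform}, the upper and lower limits of $v$ along the path differ by at most $2\varepsilon_N$. Let $N\to\infty$. The statement about equivalent budgets follows from Proposition~\ref{prop:regular} and monotonicity.
\end{proof}

Without discounting, the limit can be found with no state augmentation at all. Define
\[
U(s,\theta)=\lim_{\mu\to0}u_1(s;\mu,\theta).
\]
By F.2 this limit exists and is semialgebraic in $\theta$.

\begin{theorem}\label{thm:duality}
If $y,z\to\infty$ and $y/z\to\theta\in(0,\infty)\setminus\Theta$, then $v_1(s,y,z)\to U(s,\theta)$ for every $s$.
\end{theorem}

Large hard budgets on both sides are therefore equivalent to small action prices that are inversely proportional to the budgets, as in the opening example.

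\section{Learning in Unknown Environments}

Suppose that $P$ is unknown, while $R,c_1,c_2$ are observed. Draw $m$ independent transitions from each triple $(s,a,b)$ and let $\widehat P$ be the empirical kernel. Define $\hat\sigma^1_N,\hat\sigma^2_N$ in the same way as $\sigma^1_N,\sigma^2_N$, with $\widehat P$ in place of $P$. Let $p_{\min}$ be the least positive entry of $P$.

\begin{theorem}\label{thm:learning}
Let $\eta,\beta\in(0,1)$ and $n=|\cS|(N+1)^2$, and suppose that
\[
m\ge\frac{768\,n^2}{p_{\min}\eta^2}\ln\frac{2|\cS|^2|\cA_0||\cB_0|}{\beta}.
\]
With probability at least $1-\beta$, the following holds simultaneously for all $\gamma<1$ and all $y,z\ge3N$ such that $y/z$ is $\rho$-regular. In the true budgeted game, $\hat\sigma_N^1$ guarantees $v_\gamma-\varepsilon_N-\eta$ and $\hat\sigma_N^2$ guarantees $v_\gamma+\varepsilon_N+\eta$.
\end{theorem}

\begin{proof}
Put $\xi=\eta/(16n)$. By the multiplicative Chernoff bound and a union bound, $|\widehat P-P|\le\xi P$ entrywise with probability at least $1-\beta$. On this event $e^{-2\xi}P\le\widehat P\le e^{2\xi}P$.

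Fix a stationary pair in a token game. Its payoff is the mean reward under the invariant law of the chain that restarts at the initial state with probability $\lambda$ at each stage. This chain is irreducible on its reachable states, which are the same for both kernels and number at most $n$. By the Markov chain tree formula \cite[Ch.~6]{FW}, each invariant probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree less than $n$. Replacing $P$ by $\widehat P$ therefore multiplies it by a factor in $[e^{-4n\xi},e^{4n\xi}]$. The payoff changes by at most $e^{\eta/4}-1\le\eta/2$.

By F.1, an optimal stationary strategy of the empirical token game is then $\eta$-optimal in the true token game. Proposition~\ref{prop:token} and the proof of Theorem~\ref{thm:uniform} finish the argument.
\end{proof}

The perturbation argument is the one used by Solan \cite{Solan}. Applied directly to \eqref{eq:budget}, it gives a sample size that grows with the budgets.

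\section{Discussion on Subcases}\label{sec:subcases}

\subsubsection*{Games with an Order of Precedence}
The Bellman operator of \cite{Mguni} cancels Player 1's action whenever Player 2 acts. This is the case in which, for $b\ne0$, the functions $P,R,c_2$ do not depend on $a$ and $c_1=0$. Assumptions A.2 and A.3 hold, and each matrix $G$ in the Bellman equation has the pure value $\min\{\max_aG(a,0),\min_{b\neq0}G(0,b)\}$. Theorems~\ref{thm:uniform}--\ref{thm:learning} therefore apply to that operator. These games have perfect information, for which stationary strategies that are optimal for all $\gamma$ near one are classical \cite{LL}. Theorem~\ref{thm:value} dispenses with the precedence rule.

\subsubsection*{Critical Price Ratios}
At a critical ratio the costs can cancel, and Theorem~\ref{thm:value} can fail. Take one nonabsorbing state, $\cA=\{C,Q\}$, $\cB=\{+,-\}$, a cost of $1/4$ per action, and $\mu=\theta=1$. The pair $(C,\pm)$ gives reward $\pm1/4$ and keeps the state. The pair $(Q,\pm)$ absorbs with reward $\mp1/4$. A player who alone is idle \emph{forfeits}: play is absorbed with reward $-1$ if this is Player 1, and $+1$ if it is Player 2. If both idle, play is absorbed with reward $0$.

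Idling never pays, so this is the Big Match \cite{BF} and $u_1=0$ at the nonabsorbing state. Against a stationary strategy that uses $Q$, Player 2 plays $+$ until absorption. Against one that does not, Player 2 plays $-$. In both cases the limiting payoff is at most $-1/4$.

\subsubsection*{Critical Budget Ratios}
Consider a cycle of four states with reward $0$ and unit costs, in which the turn to act belongs to Players $1,2,2,1$ in that order. Player 2 has precedence and forfeits by acting out of turn. Apart from that, a player who fails to act in turn forfeits. With budgets $y=z=k\in\mathbb N$, the first turn that cannot be paid for comes at stage $2k$. It belongs to Player 1 if $k$ is even and to Player 2 if $k$ is odd. The value at the first state is therefore
\[
v_\gamma(s,k,k)=(-1)^{k+1}\gamma^{2k+1}.
\]
It does not converge for $\gamma=1$ or for $\gamma=1-1/k$. Since $w^N$ converges along these paths, the conclusions of Theorems~\ref{thm:uniform}--\ref{thm:duality} all fail at the ratio $1$.

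Given distinct $\theta_1,\dots,\theta_r>0$, begin with a uniform random choice among $r$ copies of this game. Multiply Player 1's costs in copy $i$ by $\theta_i$; a common change of units restores A.1. Along the budgets $(\theta_ik,k)$, the value of copy $i$ oscillates while the others converge. So every $\theta_i$ must belong to $\Theta$.

\section{Related Work}

The model, its discounted theory and its budgeted version are due to Mguni \cite{Mguni}, building on Shapley \cite{Shapley} and on the state augmentation of \cite{Sootla}.

For a fixed finite game, the discounted values converge \cite{BK} and the undiscounted value exists \cite{MN}. Hansen, Ibsen-Jensen and Neyman \cite{HIN} obtain near-optimal strategies with $O(\log t)$ memory states up to stage $t$, and show that bounded public memory does not suffice. Stationary $\varepsilon$-optimal strategies are known for recursive games \cite{Everett}, which have no running costs, and for shortest path games under termination assumptions \cite{PB}. Thuijsman and Vrieze \cite{TV} study total rewards and outline an existence proof with history-dependent strategies. The new point in Theorem~\ref{thm:value} is that minimally bounded costs make stationary strategies sufficient at all but finitely many ratios. Beyond finite games, limit values can fail to exist \cite{Vigeral,Ziliotto}.

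For hard constraints, McMahan and Zhu \cite{MZ} and McMahan \cite{McMahan} round the accumulated costs. Their state spaces grow with the horizon, and their general guarantees allow a small budget violation. Constraints in expectation, as in \cite{JN}, define a different game. We know of no earlier counterpart of Theorems~\ref{thm:uniform}--\ref{thm:duality} for general stochastic games.

Several ideas in the proofs are borrowed. Random tokens adapt the maturity randomisation of Carr \cite{Carr} and the probabilistic counters of \cite{Morris,HIN}. Algebraic methods enter the subject with \cite{BK}, and limits of monomials along sequences are used in \cite{OB}. Perturbing a limit strategy to leave a bad recurrent class is in the manner of \cite{VT}. The comparison in Proposition~\ref{prop:regular} is modelled on the analysis of monotone schemes \cite{BS}. The moving price in Theorem~\ref{thm:duality} follows the moving discount rate of \cite{MN}.

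\section{Conclusion}

Outside finitely many ratios, a finite stochastic game with minimally bounded action costs has a value and stationary $\varepsilon$-saddle points without discounting. The same finite set governs the budgeted game. Away from it, dynamic programming and learning need neither more states nor more samples as the horizon and the budgets grow. Our arguments use the finiteness of the state and action sets. Proposition~\ref{prop:token} is quantitative, but Proposition~\ref{prop:regular} is proved by compactness, so we obtain no rate for $\varepsilon_N$.

\section{Appendix}

We start with the elementary estimates used in the proofs.

\begin{lemma}\label{lem:basic}
Let $\lambda,\lambda'\in(0,1]$.

(a) The value $v_\gamma$ is nondecreasing in $y$ and nonincreasing in $z$, and $|v_\gamma-v_{\gamma'}|\le2|\ln(\lambda/\lambda')|$.

(b) The solution $\hat u$ of \eqref{eq:obstacle} is continuous and nondecreasing in $\theta$, and
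\[
\|\hat u(\lambda,\mu,\theta,\ell)-\hat u(\lambda',\mu',\theta,\ell')\|\le2|\ln(\lambda/\lambda')|+2|\ln(\mu/\mu')|+\|\ell-\ell'\|.
\]
\end{lemma}

\begin{proof}
The monotonicity statements are preserved by value iteration, and continuity follows from the contraction property. On functions bounded by $1$, the operators for $\lambda$ and $\lambda'$ differ by at most $2|\lambda-\lambda'|$. Their fixed points therefore differ by at most $2|\lambda-\lambda'|/\max(\lambda,\lambda')\le2|\ln(\lambda/\lambda')|$.

If $R$ and $\ell$ are changed by at most $d$, then $\hat u+d$ and $\hat u-d$ are a supersolution and a subsolution of the new equation, so the solution moves by at most $d$. Finally, for $r\ge1$ the vector $\hat u(\lambda,r\mu,\theta,\ell)/r$ solves \eqref{eq:obstacle} with price $\mu$, reward $R/r$ and obstacles $\ell/r$. It is thus within $1-1/r\le\ln r$ of both $\hat u(\lambda,\mu,\theta,\ell)$ and $\hat u(\lambda,r\mu,\theta,\ell)$.
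\end{proof}

\section*{Proof of Proposition~\ref{prop:critical}}

Apply F.2 to each coordinate of $\hat u$ and multiply the resulting polynomials. This gives a nonzero polynomial
\[
Q(\lambda,\mu,\theta,\ell,w)=\sum_{(i,j,\nu)}q_{ij\nu}(\theta)\,\lambda^i\mu^j(\ell,w)^\nu
\]
that vanishes whenever $w$ is a coordinate of $\hat u(\lambda,\mu,\theta,\ell)$. Here $\nu$ is a multi-index, and we keep only the terms for which $q_{ij\nu}$ is a nonzero polynomial. Let $\Theta$ be the set of all positive roots of these $q_{ij\nu}$. It is finite.

Suppose the conclusion fails for some $\rho$ and $\ell$. Then there are a state $s$, numbers $w^-<w^+$, and sequences $\lambda_k$, $\mu_k$, $\tau_k\to0$ and $\rho$-regular $\theta_k$ such that
\[
\hat u(\lambda_k,\mu_k,e^{\pm\tau_k}\theta_k,\ell)(s)\to w^\pm .
\]
Let $B_k=\max_{i,j,\nu}|q_{ij\nu}(\theta_k)|\lambda_k^i\mu_k^j>0$. After passing to a subsequence, $\theta_k$ converges in $[0,\infty]\setminus\Theta$ and
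\[
q_{ij\nu}(\theta_k)\lambda_k^i\mu_k^j/B_k\to\beta_{ij\nu},\qquad\max|\beta_{ij\nu}|=1 .
\]

Let $O$ consist of the points $(r_1,r_2,\ell',w)$ in a small neighbourhood of $(1,1,\ell,(w^-+w^+)/2)$ for which $r_1\le1$ and $\|\ell'\|\le1$. This set has nonempty interior. Fix a point of $O$. By Lemma~\ref{lem:basic}(b) and the intermediate value theorem, for large $k$ there is $\theta'_k\in[e^{-\tau_k}\theta_k,e^{\tau_k}\theta_k]$ with $\hat u(r_1\lambda_k,r_2\mu_k,\theta_k',\ell')(s)=w$. Hence
\[
Q(r_1\lambda_k,r_2\mu_k,\theta_k',\ell',w)=0 .
\]
We have $q_{ij\nu}(\theta_k')/q_{ij\nu}(\theta_k)\to1$. If $\lim\theta_k\in(0,\infty)$, this holds because the limit is not a root. If the limit is $0$ or $\infty$, it holds because a single monomial of $q_{ij\nu}$ dominates. Dividing by $B_k$ and letting $k\to\infty$ gives
\[
\sum\beta_{ij\nu}\,r_1^ir_2^j(\ell',w)^\nu=0\qquad\text{on }O.
\]
A nonzero polynomial cannot vanish on a set with nonempty interior, so this is a contradiction. \qed

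\section*{Proof of Theorem~\ref{thm:value}}

We treat Player 1; the argument for Player 2 is symmetric. By Lemma~\ref{lem:basic}(b) and Proposition~\ref{prop:critical}, $u_1$ is continuous at $(\mu,\theta)$. Choose $\mu'>\mu$ and $\theta'$ with $\mu'\theta'<\mu\theta$ such that
\[
u:=u_1(\cdot;\mu',\theta')\ge u_1(\cdot;\mu,\theta)-\varepsilon/2 .
\]
Define the drift $d(s,a,b)=-\mu c_1+\mu\theta c_2+Pu-u(s)$, and define $d'$ in the same way with $(\mu',\theta')$. By A.3 there is $\chi>0$ with
\begin{equation}\label{eq:surplus}
d\ge d'+\chi\,\mathbf 1\{(a,b)\ne(0,0)\}.
\end{equation}
Write $u'_\gamma=u_\gamma(\cdot;\mu',\theta')$, and let $x_\gamma$ be an optimal stationary strategy of Player 1 in $\cG(\mu',\theta')$. Along some sequence $\gamma\to1$ we have $x_\gamma\to x$. Passing to the limit in the Bellman equation gives $d'(s,x,b)\ge0$ for all $s$ and $b$.

\emph{Step 1: exits from poor classes.} Let $P_0=P(\cdot|\cdot,0,0)$, and let $C$ be a recurrent class of $P_0$ on which $x$ is idle. Then $P_0u\ge u$ on $C$, so $u$ equals a constant $u_C$ there. Let $\pi_C$ be the invariant law of $C$ and put $R_C=\sum_s\pi_C(s)R(s,0,0)$. Call $C$ \emph{poor} if $R_C<u_C$.

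We claim that a poor class contains a state $s_C$ with an action $a_C\ne0$ such that $d'(s_C,a_C,0)\ge0$. The optimality of $x_\gamma$ against $b=0$ reads
\begin{align*}
0\le{}&\lambda(R-Pu'_\gamma)(s,x_\gamma,0)+(P_0u'_\gamma-u'_\gamma)(s)\\
&+\sum_{a\ne0}x_\gamma(a|s)\big[-\mu'c_1(s,a,0)+Pu'_\gamma(s,a,0)-P_0u'_\gamma(s)\big].
\end{align*}
Average this over $\pi_C$. The second term vanishes, and the first becomes $\lambda(R_C-u_C+o(1))<0$. So for some $s\in C$ and $a\neq0$ the square bracket is positive infinitely often along the sequence. That bracket converges to $d'(s,a,0)$, which proves the claim.

\emph{Step 2: the strategy.} Let $\hat x$ agree with $x$, except that at each $s_C$ it plays $a_C$ with a small positive probability and idles otherwise. By \eqref{eq:surplus}, if that probability is small enough, then
\[
d(s,\hat x,b)\ge\chi/2\quad(b\ne0),\qquad d(s,\hat x,0)\ge\chi\,(1-\hat x(0|s)).
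\]
Let $I=\{s:\hat x(0|s)=1\}$. Thus $d(s,\hat x,b)\ge0$, with strict inequality unless $s\in I$ and $b=0$. Moreover, $R_C\ge u_C$ for every recurrent class $C\subseteq I$ of $P_0$.

\emph{Step 3: verification.} Put $r(s)=R(s,0,0)-P_0u(s)$ on $I$. Off $I$, let $r$ be a constant so large that $r$ has nonnegative mean on every recurrent class of $P_0$. This is possible by Step 2. The Poisson equation of the finite chain $P_0$ gives a vector $h$ with $r+P_0h-h=P_0^*r\ge0$, where $P_0^*$ is the Ces\`aro limit of the powers of $P_0$. For $f=u+\lambda h$ we have
\[
\lambda R-\mu c_1+\mu\theta c_2+\gamma Pf-f=d+\lambda(R-Pu+Ph-h)-\lambda^2Ph .
\]
Evaluate the right side at $(s,\hat x,b)$. If $s\in I$ and $b=0$, its first two terms are nonnegative. Otherwise $d>0$, and their sum is nonnegative once $\lambda$ is small. So for small $\lambda$ the right side is at least $-\lambda^2\|h\|$, for all $s$ and $b$.

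Take expectations against any strategy of Player 2 and sum with weights $\gamma^t$. The terms in $f$ telescope, and we obtain $J_\gamma\ge f-\lambda\|h\|\ge u-2\lambda\|h\|$. This is at least $u_1(\cdot;\mu,\theta)-\varepsilon$ for all $\gamma$ near one. \qed

\section*{Proof of Proposition~\ref{prop:token}}

Put $d=\delta/2$, and consider any strategies in the token game. Let $C_t^i$ be Player $i$'s total cost before stage $t$, and let $K_t^i\le N$ be the number of tokens it has lost. Put $A^1_t=NC^1_t/y$ and $A^2_t=NC^2_t/z$. Since $1+p(r-1)\le e^{p(r-1)}$, the process
\[
r^{K^i_t}\exp\big(-(r-1)A_t^i\big)
\]
is a nonnegative supermartingale starting at $1$, for every $r>0$.

Take $r=1/(1+d)$. If $A_t^1\ge(1+d)N$, the process for Player 1 is at least $(1+d)^{-N}e^{dN}\ge e^{d^2N/4}$. Now take $r=1/(1-d)$. If $K_t^2=N$ and $A_t^2\le(1-d)N$, the process for Player 2 is at least $(1-d)^{-N}e^{-dN}\ge e^{d^2N/4}$. By the maximal inequality, the event
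\[
\mathcal E=\{\exists t:\ C^1_t\ge(1+d)y\}\cup\{\exists t:\ K_t^2=N,\ C_t^2\le(1-d)z\}
\]
has probability at most $2e^{-\delta^2N/16}$.

Now let the true budgets be $(e^\delta y,e^{-\delta}z)$, and fix a strategy $\sigma^2$ of Player 2. Let $F$ be the first stage at which $C^1_t\ge(1+d)y$ or $K_t^2=N$. Before $F$, Player 1's remaining budget exceeds $dy\ge1$, so the induced strategy follows the token strategy. Also, every action of $\sigma^2$ before $F$ is legal in the token game.

We can therefore couple the true play, up to stage $F$, with a play of the token game in which Player 2 follows $\sigma^2$ before $F$ and then idles. The true budget forces $C_F^2\le e^{-\delta}z\le(1-d)z$, so $\{F<\infty\}\subseteq\mathcal E$. Payoffs lie in $[-1,1]$, and hence the two expected payoffs differ by at most $2\Pr(\mathcal E)\le\epsilon$. The statement for Player 2 is symmetric. Applying both statements to optimal strategies gives \eqref{eq:sandwich}. \qed

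\section*{Proof of Proposition~\ref{prop:regular}}

It suffices to consider $\gamma<1$, since $v_1$ is a pointwise limit. Take sequences $\gamma_k<1$, $\delta_k\to0$ and $y_k,z_k\to\infty$ such that $y_k/z_k$ is $\rho$-regular. We show that the corresponding differences tend to zero along an arbitrary free ultrafilter. All limits in $k$ are taken along it, and ``for most $k$'' means on a set that belongs to it.

If $\lim\lambda_k>0$ the claim is immediate, because the budgets impose no restriction during a number of initial stages that tends to infinity. Assume then that $\lim\lambda_k=0$. Define vectors in $[-1,1]^\cS$ by
\[
V(p,q)=\lim_kv_{\gamma_k}(\cdot,e^py_k,e^qz_k),\qquad V^{\pm}=\lim_{\delta\downarrow0}V(\pm\delta,\mp\delta).
\]
By monotonicity $V^-\le V^+$, and the limit of the differences is at most $\|V^+-V^-\|$. We must show that $V^+=V^-$.

\emph{Step 1: a direction of slow variation.} We claim that there is $\omega=(\omega_0,\omega_1,\omega_2)\in\mathbb R^3$ with $\omega_1,\omega_2>0$ such that
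\begin{equation}\label{eq:slow}
V(p+\omega_1t,\,q+\omega_2t)\le V(p+\delta,\,q-\delta)+2|\omega_0t|\qquad(p,q,t\in\mathbb R,\ 0<\delta\le1),
\end{equation}
and such that $\theta_k:=\omega_1y_k/(\omega_2z_k)$ is $\rho$-regular for most $k$.

Let $X_k=(\ln\lambda_k,\ln y_k,\ln z_k)$ and $\Lambda=\{m\in\mathbb Z^3:\lim_km\cdot X_k\text{ is finite}\}$. The distance from $X_k$ to the subspace $\Lambda^\perp\subseteq\mathbb R^3$ is bounded for most $k$, while the last two coordinates of $X_k$ tend to infinity. Hence $\Lambda^\perp$ contains a vector $\omega$ with $\omega_1,\omega_2>0$. If $\lim\ln(y_k/z_k)$ is finite, then $(0,1,-1)\in\Lambda$, so $\omega_1=\omega_2$ and $\theta_k=y_k/z_k$. Otherwise $\theta_k$ tends to $0$ or $\infty$. In both cases $\theta_k$ is $\rho$-regular for most $k$.

To prove \eqref{eq:slow}, fix $s$ and $N$. Write $W(X)=w_\gamma^N(s,y,z)$ for $X=(\ln\lambda,\ln y,\ln z)$. This function is continuous and bounded by $1$. By F.2 there are finitely many nonzero polynomials $q_m$ in one variable, indexed by $m\in\mathbb Z^3$, such that
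\begin{equation}\label{eq:poly}
\sum_me^{m\cdot X}q_m(W(X))=0 .
\end{equation}
Choose an index $m_0$ that maximises $m\cdot X_k$ for most $k$, and put $\beta_m=\lim_ke^{(m-m_0)\cdot X_k}\in[0,1]$. For $\zeta\in\mathbb R^3$ define the polynomial
\[
Q_\zeta(w)=\sum_m\beta_me^{(m-m_0)\cdot\zeta}q_m(w).
\]
If $\beta_m>0$ then $m-m_0\in\Lambda$, so $Q_{\zeta+t\omega}=Q_\zeta$ for all $t$. Also, $Q_\zeta\ne0$ for a dense set of $\zeta$, because $\beta_{m_0}=1$ and distinct exponentials are linearly independent on every open set.

Fix such a $\zeta$. Evaluate \eqref{eq:poly} at $X=X_k+\zeta+t'\omega$ and divide by $e^{m_0\cdot X}$. This shows that
\[
\lim_k\ \sup_{|t'|\le|t|}\big|Q_\zeta\big(W(X_k+\zeta+t'\omega)\big)\big|=0 .
\]
So for most $k$ the continuous path $t'\mapsto W(X_k+\zeta+t'\omega)$ stays in an arbitrarily small neighbourhood of the finite set of roots of $Q_\zeta$. By connectedness it stays near a single root. Therefore
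\begin{equation}\label{eq:invariant}
\lim_kW(X_k+\zeta+t\omega)=\lim_kW(X_k+\zeta).
\end{equation}

Now let $N\ge8/\delta$, and choose $\zeta$ in the dense set within distance $1/N$ of $(0,p+\delta/2,q-\delta/2)$. Apply \eqref{eq:sandwich}, with $\delta/4$ in place of $\delta$, to both sides of \eqref{eq:invariant}. Then use Lemma~\ref{lem:basic}(a) to adjust the budgets and to restore the discount factor $\gamma_k$. We obtain the $s$-coordinate of \eqref{eq:slow} with the additional error $8e^{-\delta^2N/256}+4/N$. Since $\omega$ does not depend on $N$, we may let $N\to\infty$. This proves the claim.

\emph{Step 2: the local shape of a jump.} Fix $\tau,\eta\in(0,1/4)$ and put $L=10/\tau$. For a large constant $K$, define on the square $|Y|,|Z|\le L$ the vector
\[
F_k(Y,Z)=v_{\gamma_k}\big(\cdot,\ y_k(1+\omega_1Y/K),\ z_k(1+\omega_2Z/K)\big).
\]
We claim that $K$ can be fixed so that, for most $k$, the following hold on the square:
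\begin{align}
V^--\eta\le F_k&\le V^++\eta,\label{eq:shape1}\\
F_k&\le V^-+\eta\quad\text{if }Y-Z\le-\eta,\label{eq:shape2}\\
F_k&\ge V^+-\eta\quad\text{if }Y-Z\ge\eta.\label{eq:shape3}
\end{align}
The first follows from monotonicity and the definition of $V^\pm$.

For the second, let $Y-Z\le-\eta$. There is $t\in(\eta/2)\mathbb Z\cap[-L,L]$ with $Y\le t-\eta/4$ and $Z\ge t+\eta/4$. By monotonicity it is enough to treat the finitely many points $(t-\eta/4,t+\eta/4)$. For large $K$ there is $\delta>0$ such that, for all these $t$,
\[
\ln\Big(1+\frac{\omega_1(t-\eta/4)}K\Big)\le\frac{\omega_1t}K-2\delta,\qquad
\ln\Big(1+\frac{\omega_2(t+\eta/4)}K\Big)\ge\frac{\omega_2t}K+2\delta .
\]
By \eqref{eq:slow}, the limit of $F_k$ at each of these points is at most $V(-\delta,\delta)+2|\omega_0|L/K$. This is at most $V^-+\eta/2$ for large $K$, which proves \eqref{eq:shape2}. The proof of \eqref{eq:shape3} is the same, with the points $(t+\eta/4,t-\eta/4)$ and with \eqref{eq:slow} applied in the direction $-t/K$.

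We also take $K$ so large that all budgets in the square are at least $y_k/2$ and $z_k/2$. For most $k$, every action is then affordable throughout the square.

\emph{Step 3: comparison with the priced game.} Put $\mu_k=K/(\omega_1y_k)$. In one stage $Y$ decreases by $\mu_kc_1$ and $Z$ decreases by $\mu_k\theta_kc_2$. Both amounts tend to zero, so we may assume that they are less than $\eta$. Take the obstacles $\ell=(V^-,V^+)$, and set
\[
\hat u_k^\pm=\hat u(\lambda_k,\gamma_k\mu_k,e^{\pm\tau}\theta_k,\ell),\qquad\phi^\pm(Y,Z)=Y-e^{\pm\tau}Z .
\]
Note that $V^-\le\hat u_k^\pm\le V^+$. Consider the region
\[
D=\{Y\le\eta,\ Z\le-\eta,\ Y-Z>-\eta,\ \phi^+<2\},
\]
which contains $(\eta,-\eta)$. On $D$ we have $\phi^+=(Y-Z)+(e^\tau-1)|Z|$. Hence $\phi^+>-\eta$ and $|Z|\le3/\tau$ there. It follows that $D$ and its one-stage successors lie in the square, and that $\phi^+>-2\eta$ at all these points.

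Only finitely many points can be reached from $(\eta,-\eta)$ up to and including the first exit from $D$. Let $\Delta$ be the maximum of $F_k(Y,Z)(s)-\hat u_k^+(s)-\phi^+(Y,Z)$ over these points and all $s\in\cS$. We show that $\Delta\le3\eta$ by examining a maximiser.

\textbf{Case 1:} $\phi^+\ge2$. Then $\Delta\le0$, since $|F_k|\le1$ and $|\hat u_k^+|\le1$.

\textbf{Case 2:} $Y-Z\le-\eta$. Then $\Delta\le3\eta$ by \eqref{eq:shape2}.

\textbf{Case 3:} $(Y,Z)\in D$ and $\hat u_k^+(s)=V^+(s)$. Then $\Delta\le2\eta$ by \eqref{eq:shape1}.

\textbf{Case 4:} $(Y,Z)\in D$ and $\hat u_k^+(s)<V^+(s)$. In one stage $\phi^+$ changes by $-\mu_kc_1+\mu_ke^\tau\theta_kc_2$. By \eqref{eq:budget} and the definition of $\Delta$,
\[
F_k(Y,Z)(s)\le\val\big[\lambda_kR-\gamma_k\mu_kc_1+\gamma_k\mu_ke^\tau\theta_kc_2+\gamma_kP\hat u_k^+\big](s)+\gamma_k(\phi^++\Delta).
\]
The upper obstacle is not active at $s$, so by \eqref{eq:obstacle} the first term on the right is at most $\hat u_k^+(s)$. The left side equals $\hat u_k^+(s)+\phi^++\Delta$. Since $\gamma_k<1$, we get $\phi^++\Delta\le0$, and so $\Delta\le\eta$.

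Now evaluate at $(\eta,-\eta)$, where $\phi^+\le3\eta$ and \eqref{eq:shape3} applies. For most $k$ this gives
\begin{equation}\label{eq:upper}
V^+\le\hat u_k^++7\eta .
\end{equation}

For the opposite bound, start from $(-\eta,\eta)$ and use the region
\[
D'=\{Y\le-\eta,\ Z\le\eta,\ Y-Z<\eta,\ \phi^->-2\}.
\]
Here $\phi^-=e^{-\tau}(Y-Z)-(1-e^{-\tau})|Y|$, so $\phi^-<\eta$ and $|Y|\le6/\tau$. Again $D'$ and its successors lie in the square, and $\phi^-<2\eta$ at all these points. Maximise $\hat u_k^-+\phi^--F_k$ over the reachable points. The four cases are now $\phi^-\le-2$, $Y-Z\ge\eta$, $\hat u^-_k(s)=V^-(s)$ and $\hat u^-_k(s)>V^-(s)$. They are settled as above, by boundedness, \eqref{eq:shape3}, \eqref{eq:shape1} and the two Bellman equations respectively. The maximum is at most $3\eta$. Evaluating at $(-\eta,\eta)$ with \eqref{eq:shape2} gives $V^-\ge\hat u_k^--7\eta$.

Combining this with \eqref{eq:upper} and the $\rho$-regularity of $\theta_k$, we obtain
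\[
\|V^+-V^-\|\le M_{\rho,\ell}(\tau)+14\eta .
\]
The obstacles $\ell$ depend on neither $\tau$ nor $\eta$. Let both tend to zero and apply Proposition~\ref{prop:critical}. \qed

\section*{Proof of Theorem~\ref{thm:duality}}

Fix $0<\theta'<\theta''<\theta$, and call $D=y-\theta''z$ the \emph{reserve} of Player 1. We show that
\begin{equation}\label{eq:reserve}
\liminf_{D\to\infty}v_1(s,y,z)\ge U(s,\theta').
\end{equation}
Choose $r\in(1,\theta''/\theta')$ and put $\chi=\min\{r-1,\theta''-r\theta'\}>0$. By F.2 there is $\alpha\in(0,1)$ such that $\|\partial_\mu u_1(\cdot;\mu,\theta')\|=O(\mu^{\alpha-1})$ as $\mu\to0$. For a large constant $D_0\ge2(1+\theta'')$ and for $D>0$, define
\[
\psi(D)=2(D_0/D)^\alpha,\qquad g(D)=-\psi'(D),\qquad f_\gamma(s,D)=u_\gamma(s;rg(D),\theta')-\psi(D).
\]
The price $rg(D)$ rises as the reserve falls. For $D\ge D_0$ we have $2\alpha D^{-1-\alpha}\le g(D)\le2/D_0$.

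Let $D\ge D_0$, and let $D'=D-c_1+\theta''c_2\in[D/2,2D]$ be the reserve after one stage. The mean value theorem and Taylor's formula give
\begin{align*}
\|u_1(\cdot;rg(D'),\theta')-u_1(\cdot;rg(D),\theta')\|&\le Cg(D)^\alpha D^{-1}(c_1+c_2),\\
|\psi(D')-\psi(D)+g(D)(D'-D)|&\le Cg(D)D^{-1}(c_1+c_2),
\end{align*}
with $C$ independent of $D$ and of large $D_0$. We also have $g(D)^{\alpha-1}D^{-1}=O(D^{-\alpha^2})$. So we can fix $D_0$ so large that the two errors together are at most $\frac\chi2g(D)(c_1+c_2)$. Since $D'-D\ge r(-c_1+\theta'c_2)+\chi(c_1+c_2)$, it follows that for every $s'$,
\[
f_1(s',D')\ge f_1(s',D)+rg(D)(-c_1+\theta'c_2)+\tfrac\chi2g(D)(c_1+c_2).
\]

Fix the initial budgets. Only finitely many reserves can be reached from them. Hence, for all $\gamma$ close enough to one and all reachable $D\ge D_0$,
\begin{equation}\label{eq:moving}
\gamma f_\gamma(s',D')\ge\gamma f_\gamma(s',D)+rg(D)(-c_1+\theta'c_2).
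\end{equation}
Indeed, this is an identity when $c_1=c_2=0$, and otherwise it holds strictly in the limit $\gamma\to1$.

For such $\gamma$, let $\Delta$ be the maximum of $f_\gamma(s,D)-v_\gamma(s,y,z)$ over all $s$ and all reachable budgets with $D>0$. Suppose that $\Delta>0$. If $D\le D_0$ then $f_\gamma\le-1\le v_\gamma$, so a maximiser has $D>D_0$. In particular $y\ge1$ there, and all actions of Player 1 are affordable. Any restriction on Player 2 can only raise the value of the matrix game. By \eqref{eq:budget} and \eqref{eq:moving}, with $\mu=rg(D)$,
\begin{align*}
v_\gamma(s,y,z)&\ge\val\big[\lambda R-\mu c_1+\mu\theta'c_2+\gamma Pu_\gamma(\cdot;\mu,\theta')\big](s)-\gamma\psi(D)-\gamma\Delta\\
&\ge f_\gamma(s,D)-\gamma\Delta .
\end{align*}
This gives $\Delta\le\gamma\Delta$, a contradiction. Letting $\gamma\to1$, we conclude that $v_1(s,y,z)\ge f_1(s,D)$ whenever $D>0$. The right side tends to $U(s,\theta')$ as $D\to\infty$, which proves \eqref{eq:reserve}.

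If $y,z\to\infty$ and $y/z\to\theta$, then $D\to\infty$. So $\liminf v_1(s,y,z)\ge U(s,\theta')$ for every $\theta'<\theta$. Exchanging the players gives $\limsup v_1(s,y,z)\le U(s,\theta')$ for every $\theta'>\theta$. By Proposition~\ref{prop:critical} and monotonicity, $U(s,\cdot)$ is continuous at $\theta\notin\Theta$, and the theorem follows. \qed

\end{document}
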